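# The Asymptotically Optimal Efficiency of Deterministic Minimization with Priced Function Values and Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a minimization method can buy function values, gradients, Hessians or other linear information on the derivatives at a point. Let $P_1$ be the least price of the gradient of a quadratic function at a point, and $P_2$ the least price of all its nonconstant coefficients. We prove that the best efficiency, that is, the logarithm of the R-order per unit price, is $(1+o(1))\ln(P_2/P_1)/P_2$ as $P_2/P_1\to\infty$. This holds for deterministic methods in exact arithmetic on strongly convex $C^s$ functions, with $s\ge3$ fixed. Prices must be invariant under translation and dilation, and must give at most a bounded discount on incomplete Hessian information. For values, gradients and Hessians the result also holds on analytic functions. Under these conditions, conic and other nonquadratic models cannot improve the leading term. As a consequence, if in dimension $n\to\infty$ a value costs $1$ and a gradient costs $p\in[1,n]$, the best efficiency is asymptotic to $\ln n/(pn-p^2/2)$.

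**Keywords** Unconstrained optimization · Conic model · Efficiency index · Order of convergence · Oracle complexity

**Mathematics Subject Classification (2020)** 65K05 · 65Y20 · 90C30

## 1 Introduction

We study the problem
$$\min_{x\in R^n} f(x), \tag{1.1}$$
where $f$ is smooth and strongly convex, with minimizer $x^*$.

Most fast methods for (1.1) rest on a quadratic model. Davidon [6] proposed the conic model
$$\phi_k(d)=f_k+\frac{g_k^Td}{1+h_k^Td}+\frac12\frac{d^TB_kd}{(1+h_k^Td)^2},$$
which can match function values as well as gradients. Zhou and Zhang [15] take $B_k=\gamma_kI$ and fit $\gamma_k$ and $h_k$ to two values and two gradients. They compare the resulting method with its quadratic counterpart by counting function evaluations and iterations separately.

Such methods are built in the hope that a model which absorbs more information converges faster. This is true in one variable, where conic interpolation has order two [1] and the secant method has order $1.618\ldots$. In $n$ variables it raises a question that the analysis of one algorithm cannot settle. How much is a function value worth, compared with a gradient, when both are used in the best possible way?

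The classical measure for this purpose is the efficiency, the logarithm of the order of convergence per unit cost. Shamanskii [13] reused one Jacobian for several steps, and Brent [2] compared the efficiencies of this and related methods. Griewank, Schlenkrich and Walther [9] gave a quasi-Newton method whose R-order is the positive root of $t^n(t-1)=1$. Its efficiency is thus about $\ln n/n$ per iteration.

Less is known about what no method can do. For one equation in one unknown, Brent, Winograd and Wolfe [3] bounded the order of methods with memory. Colbrook [5] recently proved the conjecture of Kung and Traub [11] on methods without memory. Woźniakowski [14] related the maximal order for operator equations to the information used. Kerger [10] proved a nearly quadratic lower bound on the number of values needed in Lipschitz convex minimization, which concerns a different range of accuracies. We know of no published result that gives the optimal efficiency for (1.1) when several kinds of evaluations can be mixed adaptively.

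In this paper we determine its leading term for deterministic methods. Let $P_1$ and $P_2$ be the least prices at which one can find, for a *quadratic* function, the gradient at a point and all nonconstant coefficients, respectively. Assume that prices are invariant under translation and dilation, and that incomplete Hessian information carries at most a bounded discount (Assumption 4.1). Then, on strongly convex $C^s$ functions with $s\ge3$ fixed, the optimal efficiency is
$$E^*=(1+o(1))\,\frac{\ln(P_2/P_1)}{P_2}\qquad\text{as } P_2/P_1\to\infty. \tag{1.2}$$
The nonlinear complexity question therefore reduces to two interpolation problems for quadratics. This has the following consequences as $n\to\infty$.

- If a value costs $1$ and a gradient costs $p\in[1,n]$, then $E^*\sim\ln n/(pn-p^2/2)$. An optimal method builds each model from about $n-p$ gradients and $p^2/2$ values.
- A free value attached to every gradient does not change the leading term. A free value attached to every single directional derivative doubles it.
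- To leading order, $\lceil n/2\rceil$ directional derivatives per evaluation are as good as the whole gradient.

The method that attains (1.2) is essentially Shamanskii's. The contribution is the matching bound on all methods.

Section 2 describes the oracles and the algorithm. Section 3 solves a subproblem on spaces of symmetric matrices. The lower bounds and (1.2) are proved in Section 4. Section 5 treats particular oracles, and Section 6 states the limits of the results.

## 2 Oracle Systems and the Algorithm

Fix an integer $s\ge3$ and numbers $0<\mu<1<L$. Let $\mathcal F$ be the class of $f\in C^s(R^n)$ with $\mu I\preceq\nabla^2f\preceq LI$ whose derivatives of orders $3,\dots,s$ are bounded. Let $\mathcal P$ be the space of polynomials of degree at most two. We write $|\cdot|$ for the Euclidean norm.

A *query* at a point $y$ returns a linear function, scalar or vector valued, of $(\partial^\alpha f(y))_{|\alpha|\le s}$. An *oracle system* is a set of queries, each with a price of at least $1$. We require that, whenever $q$ is available, so is
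$$f\mapsto q\big(f(x+\sigma\,\cdot)\big),\qquad x\in R^n,\ \sigma>0,$$
at the same price.

A *design* is a finite set of queries, and its price is the sum of their prices. Its *rank* is its rank as a linear map on $\mathcal P$. A function is *invisible* to a design if all the answers are zero. Define
$$\begin{aligned}
P_1&=\inf\{\text{price of a design that determines }\nabla Q(0)\text{ for every }Q\in\mathcal P\},\\
P_2&=\inf\{\text{price of a design that determines every }Q\in\mathcal P\text{ up to a constant}\}.
\end{aligned}$$
We assume $P_1<\infty$ and put $\theta=P_2/P_1$. The gradients at $n+1$ affinely independent points determine $Q$ up to a constant, so $1\le\theta\le n+1$.

A *method* makes an infinite sequence of queries and, after $k$ of them, names an estimate $\hat x_k$. Queries and estimates are arbitrary deterministic functions of the earlier answers. Let $c_k$ be the total price of the first $k$ queries. The *efficiency* of the method is the supremum of the numbers $E\ge0$ such that, for every $f\in\mathcal F$,
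$$|\hat x_k-x^*|\le\exp(-\exp(Ec_k))\quad\text{for all large }k.$$
The supremum of the efficiencies of all methods is denoted by $E^*$.

Choose designs as in the definitions of $P_1$ and $P_2$, with prices $\tilde P_1$ and $\tilde P_2$. They yield linear formulas for $\nabla Q(0)$ and $\nabla^2Q$. Apply these formulas to $f(x+\sigma\,\cdot)$ with $0<\sigma\le1$. At the design points, this function and its derivatives up to order $s$ differ from those of its quadratic Taylor polynomial by $O(\sigma^3)$. After division by $\sigma$ and $\sigma^2$, we obtain approximations with
$$\tilde g(x)=\nabla f(x)+O(\sigma),\qquad \tilde H(x)=\nabla^2f(x)+O(\sigma), \tag{2.1}$$
uniformly in $x$.

**Algorithm 1**

*Step 0.* Choose $x_0\in R^n$ and an integer $M\ge1$. Set $j=0$.

*Step 1.* Use $\sigma_j=\exp(-(M+2)^j)$ in (2.1) throughout this cycle. Set $y_0=x_j-\tilde g(x_j)/L$.

*Step 2.* Obtain $B_j$ from $\tilde H(y_0)$ by clipping its eigenvalues to $[\mu,L]$.

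*Step 3.* For $i=0,\dots,M-1$, set $y_{i+1}=y_i-B_j^{-1}\tilde g(y_i)$.

*Step 4.* Let $x_{j+1}$ be whichever of $y_0$ and $y_M$ has the smaller $|\tilde g|$. Increase $j$ by one and return to Step 1.

**Remark 2.1** (1) Steps 2 and 3 are Shamanskii's method [2, 13]. Steps 1 and 4 make it globally convergent on $\mathcal F$.

(2) The estimate $\hat x_k$ is the latest $x_j$ that has been computed.

**Theorem 2.2** *The efficiency of Algorithm 1 is at least $\ln(M+1)/(\tilde P_2+(M+2)\tilde P_1)$.*

*Proof* Put $e_j=|\nabla f(x_j)|$, and let $C$ denote constants independent of $j$. A gradient step of length $1/L$ multiplies the gradient norm by at most $1-\mu/L$. Hence $e_{j+1}\le(1-\mu/L)e_j+C\sigma_j$, and $e_j\to0$.

Put $\omega=e_j+\sigma_j$, and take $j$ so large that $\omega\le1$. Then $|y_0-x^*|\le C\omega$. Clipping does not increase the Frobenius error, so $\|B_j-\nabla^2f(x^*)\|\le C\omega$. Therefore
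$$|y_{i+1}-x^*|\le C\big(\omega+|y_i-x^*|\big)|y_i-x^*|+C\sigma_j .$$
Induction on $i$ gives $|y_M-x^*|\le C(\omega^{M+1}+\sigma_j)$.

The numbers $a_j=\max\{e_j,\sigma_j^{1/(M+1)}\}$ thus tend to zero and satisfy $a_{j+1}\le Ca_j^{M+1}$. So $a_j\le\exp(-c(M+1)^j)$ for some $c>0$ and all large $j$. Finally, $|x_j-x^*|\le e_j/\mu$, and one cycle costs $\tilde P_2+(M+2)\tilde P_1$. □

## 3 Solution of a Matrix Subproblem

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with the Frobenius norm. For a subspace $\mathcal K\subset\mathcal S$, write $\mathcal K\xi=\{B\xi:B\in\mathcal K\}$. The first lemma shows that a small space is determined by few products. It uses a maximal rank argument in the manner of Flanders [8].

**Lemma 3.1** *Let $\xi$ maximize $\dim\mathcal K\xi$, and let $m$ be the maximum. Then*
$$\dim\{B\in\mathcal K:B\xi=0\}=\dim\mathcal K-m\le m(m+1)/2.$$
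*If $\dim\mathcal K\le j(j+1)/2$, there are $j$ vectors such that no nonzero $B\in\mathcal K$ annihilates all of them.*

*Proof* Choose $B_1,\dots,B_m\in\mathcal K$ with the vectors $B_i\xi$ independent. Let $B\in\mathcal K$ satisfy $B\xi=0$. If $By\notin\mathcal K\xi$ for some $y$, then for small $t\neq0$ the matrices $B,B_1,\dots,B_m$ map $\xi+ty$ to independent vectors. This contradicts maximality. So the range of $B$ lies in $\mathcal K\xi$, and the symmetric matrices with this property form a space of dimension $m(m+1)/2$.

For the second assertion, pass to the subspace on which $B\xi=0$. If $m\ge j$, its dimension is at most $j(j+1)/2-j$. If $m<j$, it is at most $m(m+1)/2$. In both cases it is at most $(j-1)j/2$, and induction applies. □

We next show that a large space keeps producing nonzero vectors while an opponent imposes linear conditions on it. Fix an integer $u$ with $\sqrt n\le u\le n/24$, and set
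$$T=\lfloor u^2/n\rfloor,\qquad D_j=4un+1-(T-j)(u+n)\quad(0\le j\le T).$$
Note that $T\ge1$ and $D_T-D_0\le2u^2$.

For subspaces $\mathcal B\subset\mathcal S$ of dimension $D_j$, define $v_0(\mathcal B,\xi)=|\xi|$ and
$$v_j(\mathcal B,\xi)=\inf_{\mathcal B\supset\mathcal B'\supset\mathcal B''}\ \sup_{B\in\mathcal B',\ \|B\|_F\le1}v_{j-1}(\mathcal B'',B\xi), \tag{3.1}$$
where $\dim\mathcal B'=D_j-u$ and $\dim\mathcal B''=D_{j-1}$. In Section 4, $\mathcal B$ will describe the part of the Hessian that is still unknown, and $\xi$ the latest displacement of the minimizer.

**Lemma 3.2** *The function $v_j$ is continuous. It is absolutely homogeneous and $1$-Lipschitz in $\xi$, and $0\le v_j(\mathcal B,\xi)\le|\xi|$. The extrema in (3.1) are attained.*

*Proof* The assertions about $\xi$ follow by induction from $|B\xi|\le|\xi|$. Let $\Theta$ be an orthogonal transformation of $\mathcal S$ within distance $\tau$ of the identity. It maps the admissible pairs $(\mathcal B',\mathcal B'')$ for $\mathcal B$ onto those for $\Theta\mathcal B$. Also $|(\Theta B)\xi-B\xi|\le\tau|\xi|$ when $\|B\|_F\le1$. Induction gives
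$$|v_j(\Theta\mathcal B,\xi)-v_j(\mathcal B,\xi)|\le j\tau|\xi|.$$
The same estimate holds for the supremum in (3.1) as a function of the pair.

Nearby subspaces, and nearby nested pairs, differ by a transformation $\Theta$ close to the identity. This proves continuity, and compactness shows that the extrema are attained. □

**Lemma 3.3** *There is $\kappa=\kappa(n,u)\in(0,1]$ such that every $\mathcal B$ of dimension $D_T$ has a unit vector $\xi$ with $v_T(\mathcal B,\xi)\ge\kappa$.*

*Proof* By Lemma 3.2 and compactness of the Grassmannian, it suffices to find, for each $\mathcal B$, a vector $\xi$ with $v_T(\mathcal B,\xi)>0$. We imitate the usual extraction of a subgraph of large minimum degree from a dense graph.

For a subspace $S\subset R^n$, let $\mathcal B_S$ consist of the matrices in $\mathcal B$ whose range lies in $S$. Choose $S$ to maximize
$$\dim\mathcal B_S-4u\dim S,$$
and put $\mathcal K=\mathcal B_S$. The value at $R^n$ is $1$, so $S\ne\{0\}$.

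Let $U$ be a subspace of $S$. By symmetry, the restriction map $B\mapsto B|_U$ on $\mathcal K$ has kernel $\mathcal B_{S\cap U^\perp}$. The maximality of $S$ gives
$$\dim\{B|_U:B\in\mathcal K\}\ge4u\dim U. \tag{3.2}$$
Taking $U$ to be a line shows that $\dim S\ge4u$.

For $\mathcal A\subset\mathcal B$, call the pair $(\mathcal A,\xi)$ *active* if $\xi\in S$ and $\dim(\mathcal A\cap\mathcal K)\xi\ge2u$. Suppose that $\mathcal A$ has codimension at most $2u^2$ in $\mathcal B$, and that $U\subset S$ has dimension $u$. By (3.2), the restrictions of $\mathcal A\cap\mathcal K$ to $U$ form a space of dimension at least $4u^2-2u^2=2u^2$. Hence one of the $u$ vectors of any basis of $U$ forms an active pair with $\mathcal A$. In particular, some pair $(\mathcal B,\xi)$ is active.

We claim that $v_j(\mathcal A,\xi)>0$ for every active pair with $\dim\mathcal A=D_j$. This is clear for $j=0$. For $j\ge1$, let $\mathcal B'\supset\mathcal B''$ attain the infimum in (3.1). The space $(\mathcal B'\cap\mathcal K)\xi$ lies in $S$ and has dimension at least $u$. By the preceding paragraph, it contains a vector $B\xi$, with $B\in\mathcal B'$, for which $(\mathcal B'',B\xi)$ is active. Normalizing $B$ and using the induction hypothesis proves the claim. □

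**Remark 3.4** Symmetry is essential. General matrices contain a space of dimension $\lfloor n^2/4\rfloor$ in which all products vanish. This agrees with Brown's method [4] for nonlinear equations, which converges quadratically with about half as many evaluations per step as the Jacobian has entries.

## 4 Complexity Analysis

A budget $P_2$ spent on gradients buys about $n\theta$ numbers. We assume that, short of buying the whole Hessian, one cannot do better by more than a fixed factor $K\ge1$.

**Assumption 4.1** Every design of price less than $P_2-P_1$ has rank at most $Kn\theta$.

The assumption holds automatically if $\theta\ge n/K$ and $n\ge4$, since then $\dim\mathcal P\le n^2\le Kn\theta$. It also holds if every query either determines the Hessian or returns at most $Kn/P_1$ numbers per unit price.

Set
$$u=\lceil n(\ln\theta)^{-2/7}\rceil,\qquad P'=\big(1-20K\sqrt{u/n}\big)P_2.$$
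Throughout this section, $\theta$ is so large in terms of $K$ that
$$u^2\ge n,\qquad \theta^{-1}\le20K\sqrt{u/n}<1.$$
This is possible because $n\ge\theta-1$. It follows that $u\le n/24$ and $0<P'\le P_2-P_1$. We also set
$$R=\frac{Kn\theta}{u}+1,\qquad J=2\Big(\frac nu\Big)^3+1,\qquad \Gamma=3(s+4)R\max\{s,8\}^J. \tag{4.1}$$

**Lemma 4.2** *Under Assumption 4.1, the quadratics invisible to a design of price less than $P'$ form a space of dimension at least $6un$.*

*Proof* If $\theta\le n/(4K)$, the rank is at most $n^2/4$. The dimension is then at least $n^2/4\ge6un$.

Let $\theta>n/(4K)$, and suppose that the dimension is less than $6un$. Add the gradient at the origin to the design. By Lemma 3.1, gradients at $\lceil\sqrt{12un}\rceil$ further points leave only constants invisible. At most $5\sqrt{un}$ gradients have been added. Hence
$$P_2<P'+5\sqrt{un}\,P_1\le P'+20K\sqrt{u/n}\,P_2=P_2,$$
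a contradiction. □

**Lemma 4.3** *Suppose that $\nabla f(z)=0$ and that $\|\nabla^2(f+p)-I\|\le\tau\le1/2$ everywhere. Then the minimizer $z'$ of $f+p$ satisfies $|z'-z+\nabla p(z)|\le2\tau|\nabla p(z)|$.*

*Proof* We have $0=\nabla p(z)+A(z'-z)$, where $A$ is an average of Hessians of $f+p$. Moreover $\|A^{-1}-I\|\le2\tau$. □

**Theorem 4.4** *Under Assumption 4.1, for every method there are $f\in\mathcal F$ and $a>0$ such that*
$$|\hat x_k-x^*|\ge\exp\big(-a\,\Gamma^{c_k/P'}\big)\quad\text{for all }k. \tag{4.2}$$

*Proof* We construct a resisting oracle in the sense of [12]. Start from $|x|^2/2$. Split each query into scalar components, and answer them one at a time from the current function. Between answers we add perturbations that are invisible to all components answered so far.

*Epochs.* Divide the queries into consecutive epochs. An epoch ends with the first query that brings its total price to at least $P'$. We call this its *closing query*. An epoch has at most $N=\lceil P'\rceil+1$ queries.

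The *marked points* of an epoch are the points of its queries announced so far, together with the estimates immediately preceding these queries. There are at most $2N$ of them.

Let $\mathcal Q$ be the space of quadratics invisible to the components answered so far in the current epoch. Until the closing query is answered, Lemma 4.2 and Assumption 4.1 give
$$\dim\mathcal Q\ge6un,\qquad \dim\mathcal P-\dim\mathcal Q\le Kn\theta. \tag{4.3}$$

Take $T$ and $\kappa$ from Section 3, and put $\eta=2^{-T-2}\kappa$. Epoch $j\ge1$ has the radius
$$\rho=\rho_j=\rho_1^{\Gamma^{j-1}},$$
where $\rho_1>0$ is sufficiently small. Constants $C,c>0$ may depend on $n$, $s$, $K$ and the oracle system, but not on $j$ or $\rho_1$.

Each epoch is divided into stages. Each stage has a radius $r\le\rho$, and the first has $r=\rho$. We maintain the following property.

> (S) At the start of a stage, the minimizer is at distance at least $r$ from every point marked so far, in this or an earlier epoch.

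We shall check along the construction that all Hessians stay within $O(\rho_1)$ of $I$. So Lemma 4.3 applies with $2\tau\le\eta$.

*Start of a stage.* Let $z_0$ be the current minimizer, and put
$$Q_B(x)=\tfrac12(x-z_0)^TB(x-z_0).$$
Requiring a quadratic to vanish with its gradient at $z_0$ imposes $n+1$ conditions. By (4.3), there is a space $\mathcal B_0\subset\mathcal S$ of dimension $D_T=4un+1$ such that $Q_B\in\mathcal Q$ for all $B\in\mathcal B_0$.

By Lemma 3.3, choose a unit vector $\xi$ with $v_T(\mathcal B_0,\xi)\ge\kappa$. Add
$$p(x)=-r^s\,\chi_0\Big(\frac{x-z_0}{r}\Big)\,\xi^T(x-z_0), \tag{4.4}$$
where $\chi_0$ is a fixed smooth function, equal to $1$ near the origin and supported in the ball of radius $1/2$. By (S), $p$ is invisible. The new minimizer $z_1$ satisfies
$$\xi_1:=z_1-z_0=r^s(\xi+e_0),\qquad |e_0|\le\eta. \tag{4.5}$$

*Rounds.* At the start of round $i\ge1$ of the stage, the minimizer is $z_i$, and $\xi_i=z_i-z_{i-1}$. We have a space $\mathcal B_{i-1}$ of dimension $D_{T-i+1}$ such that
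$$Q_B\in\mathcal Q,\qquad \nabla Q_B(z_{i-1})=0\qquad\text{for all }B\in\mathcal B_{i-1}.$$

Answer components until $\dim\mathcal Q$ has dropped by $u$, or until the closing query is announced. Choose $\mathcal B'\subset\mathcal B_{i-1}$ of codimension $u$ on which $Q_B$ still belongs to $\mathcal Q$. Choose $\mathcal B_i\subset\mathcal B'$ of codimension $n$ on which $\nabla Q_B(z_i)=0$. By (3.1), some $B\in\mathcal B'$ with $\|B\|_F\le1$ satisfies
$$v_{T-i}(\mathcal B_i,B\xi_i)\ge v_{T-i+1}(\mathcal B_{i-1},\xi_i). \tag{4.6}$$

Let $z^\circ$ be the minimizer at the start of the epoch. Divide the region $\rho/2<|x-z^\circ|<3\rho/4$ into $N+1$ open shells of equal width. One of them contains no query point announced so far in this epoch. Let $\chi$ be a smooth radial cutoff that falls from $1$ to $0$ in the middle third of that shell, with $\|D^m\chi\|\le C\rho^{-m}$ for $m\le s$. Add
$$p=-\delta\chi Q_B,\qquad \delta=\rho^{s-1}. \tag{4.7}$$
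This function vanishes near the query points of earlier epochs. Near each query point of the present epoch it is a constant multiple of $Q_B\in\mathcal Q$. So it is invisible.

As shown below, $|z_i-z^\circ|\le\rho/4$, so $\chi=1$ near $z_i$. Since $\nabla Q_B(z_i)=B\xi_i$, Lemma 4.3 gives
$$\xi_{i+1}=\delta(B\xi_i+e_i),\qquad |e_i|\le\eta|\xi_i|. \tag{4.8}$$
By (4.5), (4.6), (4.8) and Lemma 3.2, induction yields, for $i\le T+1$,
$$|\xi_i|\le2^ir^s\delta^{i-1},\qquad
v_{T-i+1}(\mathcal B_{i-1},\xi_i)\ge(\kappa-2^i\eta)\,r^s\delta^{i-1}\ge\frac\kappa2\,r^s\delta^{i-1}. \tag{4.9}$$

*End of a stage.* The stage ends with round $i$ if $i=T$ or if the closing query has been announced. Every round of the epoch except the last lowers $\dim\mathcal Q$ by $u$. By (4.3), the epoch has at most $R$ rounds. Since $\dim\mathcal P\le n^2$ and $T\ge u^2/(2n)$, it has at most $n^2/(uT)+1\le J$ stages.

In the last round of a stage we add $tp$ in place of $p$, with $t\in[0,1]$ chosen as follows. As $t$ varies, the minimizer traces a continuous curve. By (4.9) and $v_j(\mathcal B,\xi)\le|\xi|$, its endpoints are at a distance
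$$\ell\ge(\kappa/2)\,r^s\delta^{R}.$$
Project the curve and the marked points of the epoch onto the line through these endpoints. This shows that some point of the curve is at distance at least $\ell/(8N)$ from all these marked points. We choose the corresponding $t$. For small $\rho_1$, this distance is at least
$$r'=r^s\rho^{sR}, \tag{4.10}$$
which is the radius of the next stage.

After at most $J$ applications of (4.10), the radius is at least $\rho^{3Rs^J}\ge\rho_{j+1}$. When the last stage has ended, we answer the closing query and begin the next epoch.

*Verification.* By (4.9), the minimizer moves by at most $4r^s$ during a stage of radius $r$. Each stage radius is at most half the previous one. The total movement from the start of this stage onwards is therefore at most $8r^s\le r/4$. This proves the bound $|z_i-z^\circ|\le\rho/4$ used above. It also proves (S) for the points of earlier epochs, while the choice of $t$ proves (S) for the remaining points.

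The perturbations (4.4) and (4.7) have $C^s$ norm at most $C\rho_j$, and epoch $j$ contains at most $R+J$ of them. Their norms therefore have sum $O(\rho_1)$. This gives the required Hessian bound at every step of the construction. It also shows that the series converges in $C^s$ to a function $f\in\mathcal F$. This function agrees with all the answers given, and its minimizer $x^*$ is the limit of the intermediate minimizers.

Finally, query $k+1$ belongs to an epoch $j\le c_k/P'+1$, and $\hat x_k$ is marked in that epoch. Hence
$$|\hat x_k-x^*|\ge\tfrac12\rho_{j+1}=\tfrac12\rho_1^{\Gamma^j},$$
which implies (4.2). □

The cutoffs in this proof limit the smoothness of $f$. For the usual oracles they can be avoided. Call a query *multiplicative* if $\varphi\psi$ is invisible to it whenever $\varphi$ is invisible and $\psi\in C^s$. Examples are a value, a value together with any first directional derivatives, and all derivatives up to a given order.

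**Theorem 4.5** *If Assumption 4.1 holds and all queries are multiplicative, the function in Theorem 4.4 can be chosen real analytic.*

*Proof* The kernel of a multiplicative query is an ideal in the algebra of $s$-jets at its point. This algebra is local with residue field $R$, so its simple modules have dimension one. A composition series therefore splits the query into scalar components whose successive joint kernels are ideals. We answer in this order. Then, at every moment, multiples of invisible functions are invisible.

Let $\|\cdot\|_1$ be the sum of the absolute coefficients of a polynomial. We repeat the previous construction and maintain two further properties.

(a) At the start of epoch $j$, there is a polynomial $W$ invisible to all earlier epochs, with $\deg W\le(s+3)j$, $\|W\|_1\le1$ and $|W(z^\circ)|\ge\rho$.

(b) At the start of each stage, there is $V\in\mathcal Q$ with $\|V\|_1\le1$ and $|V(z_0)|\ge r$.

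We take $W=1$ in the first epoch, and $V=1$ in the first stage of every epoch. Put $w(x)=W(x)e^{-|x|^2}$ and $\delta=\rho^3$. Replace (4.4) and (4.7) by the invisible functions
$$p(x)=-r^4\,\frac{w(x)V(x)}{w(z_0)V(z_0)}\,\xi^T(x-z_0),\qquad
p(x)=-\delta\,\frac{w(x)}{w(z_i)}\,Q_B(x). \tag{4.11}$$

We again verify the estimates by induction along the construction. All minimizers lie in the unit ball, and they move by at most $8\rho^4$ during the epoch. In that ball $|\nabla W|\le(s+3)j$. So $|W(z_i)|\ge\rho/2$ if $\rho_1$ is small.

The gradient at $z_i$ of the second function in (4.11) is
$$-\delta\big(B\xi_i+Q_B(z_i)\nabla w(z_i)/w(z_i)\big).$$
Here $Q_B(z_i)=\frac12\xi_i^TB\xi_i$ and $|\xi_i|\le2\rho^4$. The second term in parentheses thus has norm at most $Cj\rho_j^3|\xi_i|$. For small $\rho_1$, the relations (4.5), (4.8) and (4.9) remain valid with $r^4$ in place of $r^s$. So do the resulting bounds on the movement of the minimizer.

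Consider the last round $i$ of a stage, and put $g=B\xi_i$. By (4.6) and (4.9),
$$|g|\ge(\kappa/2)\,r^4\delta^{i-1},\qquad |e_i|\le|g|/2.$$
The full step therefore changes the value of $Q_B$ at the minimizer by
$$g^T\xi_{i+1}+\tfrac12\xi_{i+1}^TB\xi_{i+1}\ge\tfrac14\delta|g|^2\ge c\,r^8\rho^{6R}.$$
Choose $t$ so that the value of $Q_B$ at the new minimizer differs by at least $c\,r^8\rho^{6R}/(8N+4)$ from $0$ and from its values at the marked points of the epoch. We have $\|Q_B\|_1\le C$, and $|\nabla Q_B|\le3$ on the ball of radius $2$. So (S) and (b) hold with $V=Q_B/C$ and the new radius $r'=r^8\rho^{8R}$.

At the end of the epoch the radius satisfies $r\ge\rho^{3R\cdot8^J}$. Let $z$ be the minimizer and $y$ the point of the closing query, so that $|z-y|\ge r$. There is an affine function $\lambda$ with $\|\lambda\|_1\le1$, $\lambda(y)=0$ and $|\lambda(z)|\ge cr$. The polynomial $WV\lambda^{s+1}$ is invisible to all queries so far, including the closing one. Its absolute value at $z$ is at least $r^{s+4}\ge\rho_{j+1}$. This gives (a) for the next epoch.

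Each perturbation of epoch $j$ has the form $P(x)e^{-|x|^2}$, with $\deg P=O(j)$ and $\|P\|_1\le C\rho_j$. Its $C^s$ norm is at most $\rho_j\exp(O(j\ln(j+1)))$. On each compact subset of $\mathbb C^n$, its holomorphic extension is bounded by $\rho_j\exp(O(j))$. Since $\rho_j$ decreases doubly exponentially, the $C^s$ norms have sum $O(\rho_1)$ and the limit extends to an entire function. The proof ends as before. □

**Theorem 4.6** *Fix $s\ge3$ and $K\ge1$. For every dimension and every oracle system satisfying Assumption 4.1,*
$$E^*=\Big(1+O\big((\ln\theta)^{-1/7}\big)\Big)\frac{\ln\theta}{P_2}\qquad\text{as }\theta=\frac{P_2}{P_1}\to\infty,$$
*where the implied constant depends only on $s$ and $K$. If all queries are multiplicative, the same holds when $\mathcal F$ is replaced by its real analytic members.*

*Proof* In Theorem 2.2, take $M=\lfloor\theta/\ln\theta\rfloor$ and let $\tilde P_i\to P_i$. This gives
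$$E^*\ge\Big(1-O\Big(\frac{\ln\ln\theta}{\ln\theta}\Big)\Big)\frac{\ln\theta}{P_2}.$$
Theorems 4.4 and 4.5 give $E^*\le(\ln\Gamma)/P'$ on the respective classes. By (4.1) and the choice of $u$,
$$\ln\Gamma=\ln\theta+O\big((\ln\theta)^{6/7}\big),\qquad P'=\big(1-O((\ln\theta)^{-1/7})\big)P_2 .$$
The two bounds together prove the theorem. □

## 5 Results for Particular Oracles

It remains to compute $P_2$. Write a quadratic as $Q(x)=\bar x^TX\bar x$, where $\bar x=(1,x)$ and $X$ is symmetric of order $n+1$. Knowing $Q(x)$ and $\nabla Q(x)$ is equivalent to knowing $X\bar x$.

**Corollary 5.1** *Let a value cost $1$, a gradient with the value cost $p_1$, and a Hessian with the gradient and the value cost $p_2$, where $p_1,p_2\in[1,\infty]$. Put*
$$p=\min\{p_1,n\},\qquad P_*=\min\{p_2,\ pn-p^2/2\}.$$
*Then, both on $\mathcal F$ and on its analytic members,*
$$E^*=(1+o(1))\,\frac{\ln(P_*/p)}{P_*}\qquad\text{as }P_*/p\to\infty.$$
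*On $\mathcal F$, this remains true if we also offer every scalar query at price $1$, Hessian-vector products at price $p_1$, and all derivatives up to order $s$ at price $p_2$.*

*Proof* One Hessian query determines $Q$. Consider instead a design without Hessian queries.

Suppose that it has $n+1-m$ gradients or Hessian-vector products, with $0\le m\le n+1$. Each of these reveals at most the product of $X$ with one vector. They leave an invisible space of dimension at least $m(m+1)/2$, so at least $m(m+1)/2-1$ scalar queries are needed as well.

Conversely, gradients with values at $n+1-m$ affinely independent points leave a space of dimension exactly $m(m+1)/2$. Point evaluations span the dual of this space, so $m(m+1)/2$ further values suffice. In particular, more than $n+1$ vector queries are never useful.

Thus, within $1$, the least price without Hessians is
$$\min_{0\le m\le n+1}\Big\{p_1(n+1-m)+\frac{m(m+1)}2\Big\}=pn-\frac{p^2}2+O(p),$$
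where $m$ is an integer and the first term is read as zero when $m=n+1$. Hence $P_2=P_*+O(p)$.

A gradient requires at least $n$ scalars, and central differences give it from $2n$ values. So $p\le P_1\le2p$ once $P_*\ge p$. A design of price less than $P_2$ contains no Hessian query, and its rank is at most $(n+1)P_2/p\le4n\theta$. Theorem 4.6 therefore applies with $K=4$. The three basic queries are multiplicative, which gives the analytic case. □

Suppose that Hessians are unavailable. If $p=o(n)$, Corollary 5.1 gives $E^*\sim\ln n/(pn)$, which Algorithm 1 attains with gradients alone. This covers the information used by the conic methods of [6, 15], including values at rejected trial points. If $p/n$ tends to a limit in $(0,1)$, mixing values and gradients is strictly better than using either alone. At $p=n/2$ the gain is a factor $4/3$.

**Corollary 5.2** *Let each query cost $1$ and return $b$ freely chosen first directional derivatives at one point, where $1\le b\le n$. Put $\nu=1$ if it also returns the value there, and $\nu=0$ otherwise. Then on $\mathcal F$, uniformly in $b$,*
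$$E^*=(1+o(1))\,\min\Big\{1,\frac{2(b+\nu)}n\Big\}\frac{\ln n}{n}\qquad\text{as }n\to\infty.$$

*Proof* Counting coefficients gives $(b+\nu)P_2\ge n(n+3)/2$. Any $n$ points lie on a hyperplane, and the square of its defining affine function is invisible to queries at these points. So $P_2\ge n+1$.

Since $P_1\le\lceil n/b\rceil$, we have $n/8\le\theta\le n+1$, and Assumption 4.1 holds with $K=8$. It remains to show that
$$P_2\le(1+o(1))\max\Big\{n,\frac{n^2}{2(b+\nu)}\Big\}. \tag{5.1}$$

*Case 1: $b\le\sqrt n$.* Suppose that the invisible space has dimension greater than $b(b+3)/2$. Apply Lemma 3.1 in order $n+1$. At a generic point, the value and the gradient have joint rank at least $b+1$ on this space, and the value is a nonzero functional on it. So one query can lower the dimension by $b+\nu$.

When this no longer applies, the remaining dimension is $O(n)$, and $O(n)$ further queries finish the design. This proves (5.1).

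*Case 2: $b>\sqrt n$.* We may ignore $\nu$. First find $\nabla Q(0)$ with $\lceil n/b\rceil$ queries. Put
$$q=\max\{n,\lceil n(n+1)/(2b)\rceil\},$$
and choose $y_1,\dots,y_q$ such that any $n$ of them are linearly independent.

Consider the components of $By_1,\dots,By_q$ as $q$ groups of functionals of $B\in\mathcal S$. Any $i$ groups have rank $\psi(i)$, where $\psi(i)=in-i(i-1)/2$ for $i\le n$ and $\psi(i)=n(n+1)/2$ for $i\ge n$. By the matroid intersection theorem [7], applied with a partition matroid, the largest rank obtainable with at most $b$ functionals from each group is
$$\min_{0\le i\le q}\{\psi(i)+b(q-i)\}.$$
Since $\psi$ is concave, the minimum occurs at an endpoint and equals $n(n+1)/2$. So $q$ more queries determine the Hessian, and (5.1) follows. □

**Table 1** Leading terms as $n\to\infty$. Queries have price $1$ unless stated otherwise

| Available queries | $P_2$ | $E^*$ |
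|---|---|---|
| Gradient, with or without the value | $n$ | $\ln n/n$ |
| $\lceil n/2\rceil$ directional derivatives | $n$ | $\ln n/n$ |
| Value | $n^2/2$ | $2\ln n/n^2$ |
| One directional derivative | $n^2/2$ | $2\ln n/n^2$ |
| One directional derivative with the value | $n^2/4$ | $4\ln n/n^2$ |
| Value at price $1$, gradient at price $n/2$ | $3n^2/8$ | $8\ln n/(3n^2)$ |

## 6 Conclusions

We have determined the leading term of the optimal efficiency of deterministic minimization for oracle systems that satisfy Assumption 4.1 and have $P_2/P_1\to\infty$. To this accuracy, an evaluation is worth exactly what it contributes to finding gradients and to determining a quadratic function. Richer models, longer memory and adaptive choices of queries add nothing further.

The results concern exact arithmetic and the limit of high accuracy, and the error term in Theorem 4.6 decreases slowly. They do not exclude lower-order gains from conic models, gains in small dimensions, or better behavior far from the solution. Randomized methods and restrictions on storage are not treated.

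## References

1. Bjørstad, P., Nocedal, J.: Analysis of a new algorithm for one-dimensional minimization. Computing **22**, 93–100 (1979)
2. Brent, R.P.: Some efficient algorithms for solving systems of nonlinear equations. SIAM J. Numer. Anal. **10**, 327–344 (1973)
3. Brent, R., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. **20**, 327–341 (1973)
4. Brown, K.M.: A quadratically convergent Newton-like method based upon Gaussian elimination. SIAM J. Numer. Anal. **6**, 560–569 (1969)
5. Colbrook, M.J.: Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026)
6. Davidon, W.C.: Conic approximations and collinear scalings for optimizers. SIAM J. Numer. Anal. **17**, 268–281 (1980)
7. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach, New York (1970)
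8. Flanders, H.: On spaces of linear transformations with bounded rank. J. London Math. Soc. **37**, 10–16 (1962)
9. Griewank, A., Schlenkrich, S., Walther, A.: A quasi-Newton method with optimal r-order without independence assumption. MATHEON preprint (2006)
10. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)
11. Kung, H.T., Traub, J.F.: Optimal order of one-point and multipoint iteration. J. ACM **21**, 643–651 (1974)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
13. Shamanskii, V.E.: A modification of Newton's method. Ukrainian Math. J. **19**, 118–122 (1967)
14. Woźniakowski, H.: Generalized information and maximal order of iteration for operator equations. SIAM J. Numer. Anal. **12**, 121–135 (1975)
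15. Zhou, Q., Zhang, C.: An adaptive trust region method based on simple conic models. J. Math. Model. Algor. **14**, 453–467 (2015)
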